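# High-Accuracy Smooth Convex Optimization using Menu Oracles: Quadratic Lower Bounds and a Threshold in the Menu Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a 1-smooth, 1-Lipschitz, convex function on the unit ball of $\mathbb R^n$ using an oracle that inspects the values and gradients on a menu of $k$ points and answers an arbitrary multiple-choice question about them. Fix $\alpha\in(0,1/2)$, let $n$ be large, and let the accuracy $\varepsilon$ be below a suitable inverse polynomial in $n$. We show that if $k\le\varepsilon^{-\alpha n}$, every deterministic algorithm needs $\Omega(n^2\log(1/\varepsilon))$ bits of answers. The same bound holds for randomized algorithms if in addition $\varepsilon\le 2^{-n}$. The exponent $1/2$ is sharp, since one choice from a menu of size $\varepsilon^{-n/2}$ solves the problem. For the oracle that outputs the best point of the menu, the bound is $\Omega(n^2\log(1/\varepsilon)/\log k)$ queries. We match it up to a constant factor for $k\ge(100n)^{2n}$, and up to a factor of $O(\log n)$ for smaller menus.

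## 1 Introduction

A person who takes part in an optimization loop gives short answers. She may say whether a change is an improvement, or which of two designs she prefers. Karabag, Neary, and Topcu (2021) modeled these two kinds of feedback as *sub-zeroth-order oracles*. They showed that $\tilde O(n^4)$ queries to either oracle suffice to minimize a smooth convex function of $n$ variables. The bound has since been lowered to $\tilde O(n^2)$ (Zhang and Li 2024). Both oracles look at only one or two points. One could instead show the person a gallery and ask for her favorite, ask for her three favorites, or have her compare two lotteries over many designs.

We ask how far such questions can improve the sample complexity. Counting outputs does not settle this, because an $\varepsilon$-optimal point can be named with $O(n\log(1/\varepsilon))$ bits. A single choice from a fine enough grid conveys exactly such a name. It is therefore plausible that the number of bits falls gradually from quadratic to linear in $n$ as the menus grow.

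We show that it does not. For fixed $\alpha<1/2$, large $n$, and polynomially small $\varepsilon$, deterministic algorithms with menus of at most $\varepsilon^{-\alpha n}$ points need $\Omega(n^2\log(1/\varepsilon))$ bits, whatever questions they ask. Randomized algorithms need $\Omega(n\min\{n,\log(1/\varepsilon)\}\log(1/\varepsilon))$ bits. In particular, a deterministic algorithm needs $\Omega(n)$ choices from menus of size $\varepsilon^{-0.49n}$, although one choice from a menu of size $\varepsilon^{-0.5n}$ is enough.

We also give two algorithms for the choice oracle. The first expands and shrinks a simplex, and attains the lower bound when $k\ge(100n)^{2n}$. The second is a cutting-plane method that comes within $O(\log n)$ of the lower bound for all smaller $k\ge2$.

**Related work.** Protasov (1996) minimized convex functions with $O(n^2\log n\log(1/\varepsilon))$ exact values. At moderate accuracy, $\tilde O(n/\sqrt\varepsilon)$ comparisons suffice for smooth functions (Richtárik and Mahran 2026), so a quadratic lower bound requires polynomially small $\varepsilon$. Nearly quadratic lower bounds for exact values were proved by Kerger (2026) and Zhang et al. (2026) for nonsmooth functions. Dorn et al. (2026) proved $\Omega(n\min\{n,\varepsilon^{-1/2}\})$ for smooth functions. Since $k$ values determine a choice, this gives $\Omega(n^2/k)$ choices, which is vacuous for $k\ge n^2$. Our bound replaces $k$ by $\log k$ and gains the factor $\log(1/\varepsilon)$.

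For arbitrary binary questions about first-order information at a single point, Basu et al. (2023) derived an $\tilde\Omega(n^{8/7})$ lower bound from a memory–query tradeoff. Equating memory and queries in the newer tradeoffs of Menart, Nikolov, and Shamir (2026) gives the exponent $8/5$ for deterministic algorithms. The closest result to ours is by Basu, Kerger, and Molinaro (2025), who proved quadratic lower bounds for the feasibility problem with two particular binary oracles. They conjectured $\Omega(n^2\log(1/\varepsilon))$ for function minimization with those oracles. For large $n$ and $\varepsilon\le n^{-4}$, our case $k=1$ proves this bound for all binary questions.

Our hard functions build on Marsden et al. (2022). They combined a random subspace with the function of Nemirovski (1994), which forces an algorithm to find many independent vectors near the subspace. Blanchard, Zhang, and Jaillet (2023) gave an adaptive version for deterministic algorithms. We smooth by infimal convolution, as in Guzmán and Nemirovski (2015). The new steps are a count over the whole decision tree, in which the menu size enters only logarithmically, and a determinant argument that forces independent vectors on randomized algorithms.

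All proofs appear in the supplementary material after the references.

## 2 Preliminaries

Logarithms are to base 2, and $n\ge2$. The norm $\|\cdot\|$ is the Euclidean or the operator norm, and $B(x,\rho)$ is a closed ball. For vectors $y_1,\dots,y_r$ forming the columns of a matrix $Y$, we write $\operatorname{vol}(y_1,\dots,y_r)=\sqrt{\det Y^\top Y}$. This is the product of the distances from each vector to the span of its predecessors. It does not increase when coordinates are deleted.

A differentiable convex function $f$ is *$\beta$-smooth* if $f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\le\beta\|x'-x\|^2/2$ for all $x,x'$. We write $x^*$ for a minimizer and call $f(x)-f(x^*)$ the *gap* of $x$. A point is *$\varepsilon$-optimal* if its gap is at most $\varepsilon$. The class $\mathcal F_n$ consists of the 1-smooth, 1-Lipschitz, convex functions on $\mathbb R^n$ that have a minimizer in $B(0,1/2)$.

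## 3 Lower bounds for sub-zeroth-order oracles

### 3.1 Menu oracles

A *$(k,q)$-query* consists of a list $X$ of at most $k$ points, called the *menu*, and an arbitrary map $\phi$ with values in $\{1,\dots,q\}$. The answer is
$$\phi\big((f(x),\nabla f(x))_{x\in X}\big).$$

The directional-preference oracle of Karabag, Neary, and Topcu reports the sign of a directional derivative, so it answers $(1,2)$-queries. Their comparator oracle answers $(2,2)$-queries. The *choice oracle* outputs a minimizer of $f$ over the menu. Its ties may be broken arbitrarily, and when they are broken by position it answers $(k,k)$-queries. Listing the $j$ best points is a $(k,k^j)$-query. Comparing the expected values of two lotteries on the menu is a $(k,2)$-query.

A deterministic algorithm with $T$ queries is a $q$-ary tree of depth $T$, with a query at each internal node and an output at each leaf. It *attains accuracy $\varepsilon$* if its output is $\varepsilon$-optimal for every $f\in\mathcal F_n$. A randomized algorithm is a random such tree that succeeds with probability at least $2/3$ for every $f\in\mathcal F_n$. In the lower bounds, menus and outputs may lie anywhere in $\mathbb R^n$. The bounds therefore hold on every domain containing $B(0,1/2)$.

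### 3.2 Hiding a function near a random subspace

Fix an integer $r$ with $4\le r\le n/8$. Put $m=4r$ and $a=n-m$, and write $x=(y,z)\in\mathbb R^m\times\mathbb R^a$. Call $h:\mathbb R^m\to[0,\infty)$ *admissible* if it is convex, is 1-Lipschitz, and vanishes somewhere in $B(0,1/4)$. For $A\in\mathbb R^{a\times m}$ and $0<\delta\le1/4$, define
$$F(x)=\max\Big\{\tfrac12\|z-Ay\|,\ \|x\|-\tfrac12,\ \delta h(y)\Big\},$$
$$f_{A,h}(x)=\min_{x'}\Big\{\delta F(x')+\tfrac12\|x-x'\|^2\Big\}.$$
We call $x$ *near* if $\|z-Ay\|\le6\delta$.

**Lemma 1.** *Let $\|A\|\le1$ and let $h$ be admissible. Then $f=f_{A,h}$ belongs to $\mathcal F_n$ and has minimum $0$. Moreover, for $x=(y,z)$:*

1. *The pair $(f(x),\nabla f(x))$ depends on $h$ only through its restriction to $B(y,\delta)$, and $f(x)\ge\delta^2\min_{B(y,\delta)}h$.*
2. *If $x$ is not near, this pair does not depend on $h$, and $f(x)\ge2\delta^2$.*

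By Lemma 1, an algorithm learns about $h$ only at near points. The oracle may see all of $A$ in the first query. The algorithm, however, must write down the menus, and it knows only the answers.

The *points of a path* from the root to a leaf are the origin, the points of the menus on the path, and the output. Given $\eta>0$, a tree *exposes* $A$ if some path has near points $x_i=(y_i,z_i)$, $0\le i\le r$, with
$$\operatorname{vol}(y_1-y_0,\dots,y_r-y_0)\ge\eta^r .$$

**Lemma 2.** *Let $A$ have independent $N(0,1/(16n))$ entries. Then $\Pr(\|A\|>1)\le e^{-2n}$. A fixed tree of depth $T$ with $(k,q)$-queries exposes $A$ with probability at most*
$$q^T(kT+2)^{r+1}(120\,\delta/\eta)^{ar}.$$

Thus each independent near point costs about $a\log(\eta/\delta)$ bits, and a menu of size $k$ saves only about $\log k$ of them. It remains to choose $h$ so that a successful algorithm needs $r$ independent near points.

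#### Deterministic algorithms

We use a maximum of affine functions with orthonormal slopes and decreasing offsets. Each new slope is chosen orthogonal to the independent near points found so far. The newest piece then hides all later pieces until the algorithm finds another independent near point. The number of other points in the menus plays no role.

#### Randomized algorithms

We hide a random sign vector $b$ and give its coordinates geometrically decreasing weights, in the spirit of the nested constructions of Nemirovski and Yudin (1983). The coordinate $b_j$ is visible only at near points that almost agree with $b_1,\dots,b_{j-1}$. The first such point is written down without knowledge of $b_j$, so it has the wrong sign in coordinate $j$ with probability at least $1/2$. These mistakes form an almost triangular matrix with a large determinant. The argument applies even when one menu reveals many coordinates at once.

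**Lemma 3.** *Let $4\le r\le n/8$. If an algorithm attains accuracy $\varepsilon$ with $T$ $(k,q)$-queries, then*
$$T\log q+(r+1)\log(kT+2)+1\ \ge\ r(n-4r)\log\frac1{\Gamma\sqrt\varepsilon},\tag{1}$$
*where $\Gamma=2^{15}r^{7/4}$ for deterministic algorithms and $\Gamma=2^{66r}$ for randomized algorithms.*

**Theorem 1.** *For every $\alpha\in(0,1/2)$ there is $c>0$ with the following property. Let $n\ge1/c$, $0<\varepsilon\le n^{-1/c}$, $1\le k\le\varepsilon^{-\alpha n}$, and $q\ge2$. A deterministic algorithm that attains accuracy $\varepsilon$ with $T$ $(k,q)$-queries satisfies*
$$T\log q\ge c\,n^2\log(1/\varepsilon).$$
*A randomized algorithm that does so satisfies*
$$T\log q\ge c\,n\min\{n,\log(1/\varepsilon)\}\log(1/\varepsilon).$$

For smaller menus the accuracy requirement is mild. Let $k\le2^n$, $\varepsilon\le n^{-4}$, and $r=\lfloor n/8\rfloor$. In the deterministic case, the logarithm on the right of (1) is then at least $\frac1{16}\log(1/\varepsilon)-15$. Hence $T\log q=\Omega(n^2\log(1/\varepsilon))$ for large $n$.

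## 4 Optimization using the choice oracle

In this section, $f$ is convex and $L$-Lipschitz on a known convex body $C$ that lies in a ball of radius $R$. All menus are subsets of $C$. We put $V=2LR$, which bounds every gap, and assume $0<\varepsilon\le V/2$.

### 4.1 A simplex algorithm for large menus

For a simplex $\Delta\subseteq C$, let $\pi_0(x),\dots,\pi_n(x)$ be the barycentric coordinates of $x$, and let $|x|_\Delta=\max_i|\pi_i(x)|$. Replacing vertex $i$ by $x$ multiplies the volume of $\Delta$ by $|\pi_i(x)|$. For a positive integer $N$, define the grid
$$G(\Delta;\rho,N)=\{x\in C:\ |x|_\Delta\le\rho,\ \ (n+1)N\pi_i(x)\in\mathbb Z\text{ for all }i\}.$$
It has at most $(2\rho(n+1)N+1)^n$ points.

**Lemma 4.** *For $x\in C$ and $0\le t\le1-1/N$, the set $tx+(1-t)\Delta$ contains a point $p$ with $(n+1)N\pi_i(p)\in\mathbb Z$ for all $i$. This point satisfies $\big||p|_\Delta-t|x|_\Delta\big|\le1-t$.*

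Algorithm 1 enlarges the simplex inside a sublevel set until the grid covers a minimizer. It then shrinks the simplex toward the best grid point. Exchanging a vertex to increase the volume is the rounding step of Lenstra (1983) and of Awerbuch and Kleinberg (2004). The shrink step resembles that of Nelder and Mead (1965).

> **Algorithm 1**
>
> Set $M=\lceil2k^{1/(4n)}\rceil$ and $S=\lceil4n\log(V/\varepsilon)/\log k\rceil$. Let $\Delta$ be a simplex of maximum volume in $C$. Perform $S$ stages of the following steps, and output any vertex of $\Delta$.
>
> 1. Find a worst vertex $w$ of $\Delta$ using $n$ menus of size two.
> 2. Offer $\{w\}\cup\{p\in G(\Delta;4M,M):|p|_\Delta\ge M\}$. If the choice is $p\ne w$, replace a vertex $i$ with $|\pi_i(p)|\ge M$ by $p$, and repeat this step with the same $w$.
> 3. Offer $G(\Delta;4M,M)$ and let $p$ be the choice. Replace $\Delta$ by $(1-\frac1M)p+\frac1M\Delta$.

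**Theorem 2.** *Let $k\ge(100n)^{2n}$ and $S=\lceil4n\log(V/\varepsilon)/\log k\rceil$.*

1. *Algorithm 1 outputs an $\varepsilon$-optimal point after at most $(2n+2)S$ choices from menus of size at most $k$.*
2. *If the oracle instead ranks the whole menu, reporting ties, then $S$ queries suffice.*

Theorem 2 does not require smoothness. Its second part shows that the length of the answers is what limits the choice oracle. In the common range of Theorems 1 and 2, rankings need fewer queries than choices by a factor of $\Omega(n)$.

### 4.2 A cutting-plane algorithm for small menus

Close to a point, a choice approximately minimizes a linear function. We arrange the menu so that this linear function is a quadratic scoring rule (Brier 1950) for guesses of the gradient. One choice then performs $\lfloor\log k\rfloor$ steps of the coordinatewise bisection of Zhang and Li (2024). Put $\nu=\lceil\log(16n^{5/2})\rceil$ and $\zeta=4^{-\nu-1}/\sqrt n$.

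**Lemma 5.** *Let $k\ge2$. There is a procedure that submits $O(1+n\log n/\log k)$ sets $U\subset B(0,4n)$ of size at most $k$, receives one element of each, and returns a unit vector $p$. Suppose that $g\neq0$ and every received element $u$ satisfies*
$$\langle g,u\rangle\le\min_{u'\in U}\langle g,u'\rangle+\zeta\|g\|.$$
*Then $\big\|p-g/\|g\|\big\|\le1/(2n^2)$.*

Algorithm 2 makes the shallow cuts of Karabag, Neary, and Topcu at the center of gravity (Levin 1965; Newman 1965).

> **Algorithm 2**
>
> Set $K=C$, $J=\lceil4n\log(V/\varepsilon)\rceil$, and $t=\min\{1/(4n),\ \zeta\varepsilon/(8n^3\beta R^2)\}$. Repeat the following steps $J$ times. Output the best of the $J$ centroids, found using menus of size two.
>
> 1. Let $\bar x$ be the centroid of $K$. Find a matrix $H$ with $\bar x+HB(0,1)\subseteq K\subseteq\bar x+HB(0,n)$.
> 2. Obtain $p$ from Lemma 5, offering the menu $\bar x+tHU$ for each set $U$.
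> 3. Replace $K$ by $K\cap\{\bar x+Hu:\langle p,u\rangle\le1/(2n)\}$.

**Theorem 3.** *If $f$ is also $\beta$-smooth and $k\ge2$, Algorithm 2 outputs an $\varepsilon$-optimal point after*
$$O\big(n\log(V/\varepsilon)\,(1+n\log n/\log k)\big)$$
*choices from menus of size at most $k$.*

For $k=2$ this has the order of Protasov's bound, so the contribution of Theorem 3 is the division by $\log k$. Let $Q(n,k,\varepsilon)$ be the least number of choices, from menus of at most $k$ points of the unit ball, with which a deterministic algorithm attains accuracy $\varepsilon$ on $\mathcal F_n$.

**Corollary 1.** *Let $\alpha,c,n,\varepsilon$ be as in Theorem 1, and let $2\le k\le\varepsilon^{-\alpha n}$. Then*
$$c\,\frac{n^2\log(1/\varepsilon)}{\log k}\ \le\ Q(n,k,\varepsilon)\ \le\ \frac{n^2\log(1/\varepsilon)}{\log k}\cdot\begin{cases}O(1)&\text{if }k\ge(100n)^{2n},\\ O(\log n)&\text{otherwise.}\end{cases}$$
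*If also $\varepsilon\le2^{-n}$, the same bounds hold for randomized algorithms. In contrast, $Q(n,k,\varepsilon)\le1$ whenever $\varepsilon\le1/12$ and $k\ge\varepsilon^{-n/2}$.*

## 5 Discussion

At high accuracy, the quadratic dependence on the dimension is not peculiar to comparisons or directional preferences. It holds for every finite-valued question about values and gradients, until the menus are almost as large as the grid used by exhaustive search.

Two gaps remain in our results. For $k<(100n)^{2n}$, the upper and lower bounds differ by a factor of $O(\log n)$. For randomized algorithms, we obtain the full lower bound only when $\varepsilon$ is exponentially small in $n$.

Our bounds count queries and not computation. The menus of Algorithm 1 are far too large for practice, and its purpose is to show that Theorem 1 is tight. The results do not concern the real-valued noisy-value oracle.

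---

# Supplementary Material

## Proofs for the technical results

We use the following published facts.

- **(F1)** (Moreau 1965.) Let $\Phi:\mathbb R^n\to\mathbb R$ be convex. Then $x\mapsto\min_{x'}\{\Phi(x')+\frac12\|x-x'\|^2\}$ is convex and 1-smooth. The minimum is attained at a unique point $x^+$, and the gradient at $x$ is $x-x^+\in\partial\Phi(x^+)$.
- **(F2)** (Davidson and Szarek 2001.) An $a\times m$ matrix with independent standard normal entries has norm greater than $\sqrt a+\sqrt m+t$ with probability at most $e^{-t^2/2}$.
- **(F3)** (Grünbaum 1960.) A closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume.
- **(F4)** (Kannan, Lovász, and Simonovits 1995.) For a convex body $K\subset\mathbb R^n$ with centroid $\bar x$, there is an invertible $H$ with $\bar x+HB(0,1)\subseteq K\subseteq\bar x+HB(0,n)$.

### Proof of Lemma 1

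The function $F$ is convex, 1-Lipschitz, and nonnegative. If $h(y^*)=0$ and $\|y^*\|\le1/4$, then $x^*=(y^*,Ay^*)$ has norm at most $1/2$ and $F(x^*)=0$. Thus $f\ge0=f(x^*)$. By (F1), $f$ is convex and 1-smooth, and $\|\nabla f(x)\|=\|x-x^+\|\le\delta$. Hence $f\in\mathcal F_n$.

Since $x^+\in B(x,\delta)$, the minimization defining $f(x)$ can be restricted to this ball. The restriction of $F$ to the ball therefore determines $f(x)$ and $\nabla f(x)$, and $f(x)\ge\delta\min_{B(x,\delta)}F$. This proves part 1.

Suppose that $x$ is not near, and let $x'=(y',z')\in B(x,\delta)$. Then $\frac12\|z'-Ay'\|>3\delta-\delta=2\delta$. Admissibility gives $\delta h(y')\le\delta(\|x'\|+1/4)$. This is less than $2\delta$ if $\|x'\|\le1$, and less than $\|x'\|-1/2$ otherwise. So on $B(x,\delta)$ the function $F$ is the maximum of its first two terms and exceeds $2\delta$. This proves part 2. ∎

### Proof of Lemma 2

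The first claim is (F2) with $t=2\sqrt n$.

There are $q^T$ paths, each with at most $kT+2$ points. Hence there are at most $q^T(kT+2)^{r+1}$ tuples $(x_0,\dots,x_r)$ to consider, and they do not depend on $A$. Fix a tuple that satisfies the volume condition, and let $Y$ have columns $y_i-y_0$.

The $a$ rows of $AY$ are independent Gaussian vectors with covariance $Y^\top Y/(16n)$. The density of $AY$ on $\mathbb R^{a\times r}$ is therefore at most
$$\Big(\frac{4\sqrt n}{\sqrt{2\pi}\,\eta}\Big)^{ar}.$$
If all points of the tuple are near, column $i$ of $AY$ lies in $B(z_i-z_0,12\delta)\subset\mathbb R^a$. This ball has volume at most $(12\delta\sqrt{2\pi e/a})^a$. Since $a\ge n/2$, all points are near with probability at most
$$\big(48\sqrt{en/a}\,\delta/\eta\big)^{ar}\le(120\,\delta/\eta)^{ar}.$$
A union bound over the tuples completes the proof. ∎

### Proof of Lemma 3

Inequality (1) is trivial if $\Gamma\sqrt\varepsilon\ge1$, so assume $\Gamma\sqrt\varepsilon<1$. In each case we choose $\delta$ and $\eta$ with $120\delta/\eta\le\Gamma\sqrt\varepsilon$, and show that the algorithm exposes the random matrix $A$ with probability at least $1/2$. Lemma 2, averaged over the tree if the tree is random, then gives (1).

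**Deterministic algorithms.** Set
$$\sigma=\frac1{4\sqrt r},\qquad\eta=\frac{\sigma}{12r},\qquad\delta=3r^{1/4}\sqrt\varepsilon .$$
Then $120\delta/\eta=17280\,r^{7/4}\sqrt\varepsilon\le\Gamma\sqrt\varepsilon<1$, so $\delta<\eta<1/4$. It suffices to show that every $A$ with $\|A\|\le1$ is exposed. Suppose that such a matrix $A$ is not exposed.

For orthonormal $v_1,\dots,v_j\in\mathbb R^m$ with $j\le r$, let
$$h_j(y)=\max\Big\{0,\ \max_{i\le j}\big(\sigma+\langle v_i,y\rangle-4i\eta\big)\Big\}.$$
This function vanishes at $-\sigma\sum_{i\le j}v_i$, so it is admissible.

We walk down the tree, maintaining vectors $y_1,\dots,y_s$ and orthonormal vectors $v_1,\dots,v_{s+1}$. Initially $s=0$ and $v_1$ is any unit vector. When a menu is submitted, we do the following.

1. While the menu has a near point $(y,z)$ with $y$ at distance greater than $\eta$ from $\operatorname{span}(y_1,\dots,y_s)$, increase $s$ by one and set $y_s=y$. Each time, choose a unit vector $v_{s+1}$ orthogonal to $y_1,\dots,y_s,v_1,\dots,v_s$.
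2. Answer the query using $f_{A,h_{s+1}}$.

At the leaf, we apply step 1 to the output as well.

If $s$ reached $r$, the origin and the $r$ selected points would show that $A$ is exposed. Thus $s\le r-1$ throughout. In particular $2s<m$, so each $v_{s+1}$ exists. Let $h$ be the final function $h_{s+1}$.

We check that all answers agree with $f_{A,h}$. Points that are not near are covered by Lemma 1(2). Let $(y,z)$ be a near point of a menu, or a near output, and let $s$ be the counter just after step 1 was completed for it. Then $y$ is within $\eta$ of $\operatorname{span}(y_1,\dots,y_s)$, and every $v_j$ with $j\ge s+1$ is orthogonal to this span. Hence
$$|\langle v_j,y'\rangle|\le\eta+\delta\le2\eta\qquad\text{for all }y'\in B(y,\delta)\text{ and }j\ge s+1.$$
Consecutive offsets differ by $4\eta$, so on this ball piece $s+1$ is at least as large as every later piece. Therefore $h=h_{s+1}$ on the ball, and Lemma 1(1) gives the agreement.

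The same estimate shows that $h\ge\sigma-2\eta-4r\eta\ge\sigma/2$ on the ball. By Lemma 1, the output has gap at least $\delta^2\sigma/2=9\varepsilon/8$ if it is near, and at least $2\delta^2>\varepsilon$ otherwise. The algorithm fails on $f_{A,h}\in\mathcal F_n$, a contradiction.

**Randomized algorithms.** Set
$$\sigma=\frac1{4\sqrt m},\qquad\lambda=2^{-10},\qquad\tau=\sigma\lambda^{m+1},\qquad\eta=\frac\sigma4,\qquad\delta=\sqrt{\varepsilon/\tau}.$$
Since $r\ge4$, we have $\tau=2^{-40r-13}/\sqrt r\ge2^{-44r}$. Also $120/\eta\le1/\tau$. Thus
$$120\,\delta/\eta\le\delta/\tau=\tau^{-3/2}\sqrt\varepsilon\le\Gamma\sqrt\varepsilon<1,$$
and in particular $\delta<\tau$.

Fix a tree and a matrix $A$ with $\|A\|\le1$. Draw $b$ uniformly from $\{-\sigma,\sigma\}^m$, and run the tree on $f_{A,h_b}$, where
$$h_b(y)=\max\Big\{\|y\|_\infty-\sigma,\ \max_{1\le i\le m}\lambda^i|y_i-b_i|\Big\}.$$
In this part, subscripts on $y$ denote coordinates. The function $h_b$ is admissible because it vanishes at $b$. For $1\le j\le m+1$, let
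$$P_j=\big\{y:\ \|y\|_\infty\le3\sigma,\ \ |y_i-b_i|\le4\sigma\lambda^{j-i}\text{ for all }i<j\big\}.$$
These sets decrease with $j$, and $P_j$ depends only on $b_1,\dots,b_{j-1}$.

*Step 1: the coordinates $b_j,\dots,b_m$ are invisible outside $P_j$.* Let $y\notin P_j$ and $y'\in B(y,\delta)$. We claim that
$$\max\Big\{\|y'\|_\infty-\sigma,\ \max_{i<j}\lambda^i|y'_i-b_i|\Big\}\ \ge\ \lambda^j\max\{3\sigma,\ \|y'\|_\infty+\sigma\}.\tag{2}$$
If $\|y'\|_\infty\ge2\sigma$, this follows from $\|y'\|_\infty-\sigma\ge(\|y'\|_\infty+\sigma)/3$. Otherwise $\|y\|_\infty\le3\sigma$, so some $i<j$ has $|y_i-b_i|>4\sigma\lambda^{j-i}$. Then $\lambda^i|y_i'-b_i|\ge4\sigma\lambda^j-\delta\ge3\sigma\lambda^j$, which proves (2).

Every piece $\lambda^i|y_i'-b_i|$ with $i\ge j$ is at most the right side of (2). So on $B(y,\delta)$ the function $h_b$ equals the left side of (2), which involves only $b_1,\dots,b_{j-1}$.

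For $j=m+1$, inequality (2) and Lemma 1(1) show that a point with $y\notin P_{m+1}$ has gap at least $3\tau\delta^2=3\varepsilon$. A point that is not near has gap at least $2\delta^2>\varepsilon$. Hence a successful output $(\hat y,\hat z)$ is near and has $\hat y\in P_{m+1}$.

*Step 2: many first attempts are wrong.* Order the points of the run by query and then by position in the menu, with the output last. For $j\le m$, let $x^{(j)}=(y^{(j)},z^{(j)})$ be the first near point with $y^{(j)}\in P_j$, if there is one.

Consider two values of $b$ with the same first $j-1$ coordinates. By Step 1 and Lemma 1, they give the same answer to every query that contains no such point. Their runs therefore agree up to and including the submission of $x^{(j)}$. So the existence and the value of $x^{(j)}$ are determined by $b_1,\dots,b_{j-1}$.

Let $\xi_j=0$ if $x^{(j)}$ exists and $y^{(j)}_jb_j>0$, and let $\xi_j=1$ otherwise. Then $\xi_j$ is a function of $b_1,\dots,b_j$, and $\Pr(\xi_j=1\mid b_1,\dots,b_{j-1})\ge1/2$. The sum $\sum_j\xi_j$ thus stochastically dominates a binomial variable with parameters $4r$ and $1/2$. By Hoeffding's inequality,
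$$\Pr\Big(\sum_j\xi_j<r\Big)\le e^{-r/2}\le e^{-2}.$$

*Step 3: the wrong attempts expose $A$.* Suppose that the run succeeds and $\sum_j\xi_j\ge r$. By Step 1, all $x^{(j)}$ exist. Choose a set $I$ of $r$ indices with $\xi_j=1$, and define the $r\times r$ matrix
$$E_{ij}=y^{(j)}_i-\hat y_i\qquad(i,j\in I).$$
Its entries satisfy three bounds.

- We have $|E_{jj}|\ge\sigma-4\sigma\lambda$, because $|y_j^{(j)}-b_j|\ge\sigma$ and $\hat y\in P_{m+1}$.
- For $i<j$, we have $|E_{ij}|\le8\sigma\lambda^{j-i}$, because both $y^{(j)}$ and $\hat y$ lie in $P_j$.
- For $i>j$, we have $|E_{ij}|\le6\sigma$.

Multiply entry $(i,j)$ by $32^{j-i}$. This is conjugation by a diagonal matrix, so it preserves the determinant and the diagonal. Since $\lambda=32^{-2}$, each off-diagonal entry now has absolute value at most $8\sigma\cdot32^{-|i-j|}$. These absolute values sum to at most $16\sigma/31$ in each row. By Gershgorin's theorem, every eigenvalue has modulus at least $\sigma(1-4\lambda-16/31)\ge\eta$. Consequently,
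$$\operatorname{vol}\big(y^{(j)}-\hat y:\ j\in I\big)\ge|\det E|\ge\eta^r .$$
The output and the points $x^{(j)}$, $j\in I$, show that the tree exposes $A$.

Finally, let the tree be random. For every $A$ with $\|A\|\le1$, Steps 2 and 3 show that it exposes $A$ with probability at least $2/3-e^{-2}$. Averaging over $A$ and using $n\ge32$ gives probability at least $(1-e^{-2n})(2/3-e^{-2})>1/2$. ∎

### Proof of Lemma 4

The set $tx+(1-t)\Delta$ consists of the points $p$ with $\pi_i(p)\ge t\pi_i(x)$ for all $i$. Round each $t\pi_i(x)$ up to a multiple of $1/((n+1)N)$. The rounded numbers sum to at most $t+1/N\le1$. The deficit is also such a multiple, and adding it to one of the numbers gives the coordinates of $p$. The last claim follows from $0\le\pi_i(p)-t\pi_i(x)\le1-t$. ∎

### Proof of Lemma 5

First run a tournament on the $2n$ signed coordinate vectors, carrying the received element into the next set. This takes $\lceil(2n-1)/(k-1)\rceil\le 2n$ sets. Call the winner $-u_0$ and put $\gamma=\langle g,u_0\rangle$. Each set loses at most $\zeta\|g\|$, so
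$$\gamma\ge\|g\|_\infty-2n\zeta\|g\|\ge\|g\|_\infty/2 .$$
Thus $\bar g=g/\gamma$ lies in $[-2,2]^n$, and $1\le\|\bar g\|\le2\sqrt n$.

For $\theta\in[-2,2]^n$, define $u(\theta)=\frac12\|\theta\|^2u_0-\theta$. Then $\|u(\theta)\|\le4n$ and
$$\langle g,u(\theta)\rangle=\frac\gamma2\big(\|\theta-\bar g\|^2-\|\bar g\|^2\big).$$

We maintain intervals $I_i\subseteq[-2,2]$ containing $\bar g_i$, initially equal to $[-2,2]$. For each query, choose integers $s_i\ge0$ with $\sum_is_i\le\lfloor\log k\rfloor$, and divide $I_i$ into $2^{s_i}$ equal parts. Submit all $u(\theta)$ for which every $\theta_i$ is the midpoint of a part of $I_i$.

The received $\theta$ minimizes $\|\theta-\bar g\|^2$ over this product set up to an error of $2\zeta\|\bar g\|\le4^{-\nu}$. The objective is a sum over coordinates, so the same error bound holds in each coordinate. Hence
$$|\theta_i-\bar g_i|\le2^{-s_i-1}|I_i|+2^{-\nu}.$$
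For each $i$ with $s_i\ge1$, intersect $I_i$ with the interval given by this bound. Its new length is at most $2^{-s_i}|I_i|+2\cdot2^{-\nu}$.

With $\lceil n\nu/\lfloor\log k\rfloor\rceil$ queries, we can make the values $s_i$ used for each coordinate sum to $\nu$. Summing the geometric series of errors gives $|I_i|\le8\cdot2^{-\nu}$. The vector $\hat g$ of midpoints then satisfies $\|\hat g-\bar g\|\le4\sqrt n\,2^{-\nu}$. Return $p=\hat g/\|\hat g\|$. We have
$$\big\|p-g/\|g\|\big\|\le2\|\hat g-\bar g\|/\|\bar g\|\le8\sqrt n\,2^{-\nu}\le1/(2n^2).$$

The procedure is defined for arbitrary answers, since each updated interval contains $\theta_i$. If $\hat g=0$, it returns any unit vector. ∎

### Proof of Theorem 1

Put $\ell=\log(1/\varepsilon)$ and $\kappa=1/2-\alpha$. We may assume $T\le n^2\ell$, since otherwise both claims hold. Take $r=\lfloor\kappa n/8\rfloor$ in the deterministic case and $r=\lfloor\min\{\kappa n/8,\kappa\ell/264\}\rfloor$ in the randomized case.

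We have $n\ge1/c$ and $\ell\ge(\log n)/c$. If $c$ is small enough in terms of $\kappa$, it follows that
$$r\ge4/\kappa,\qquad\log\Gamma\le\kappa\ell/4,\qquad\log(T+2)\le\kappa n\ell/8 .$$
The right side of (1) is then at least
$$\tfrac12rn\ell(1-\kappa/2)^2\ge rn\ell(\alpha+\kappa/2).$$
On the left side, since $\alpha+\kappa/8\le1/2\le r\kappa/8$,
$$(r+1)\log(kT+2)\le(r+1)(\alpha+\kappa/8)n\ell\le rn\ell(\alpha+\kappa/4).$$
Therefore $T\log q\ge\kappa rn\ell/4-1$. Substituting $r$ and decreasing $c$ if necessary proves both claims. ∎

### Proof of Theorem 2

Since $k^{1/(2n)}\ge100n$, we have $M\le2.5\,k^{1/(4n)}$ and $9(n+1)M^2\le k^{1/n}$. Every menu below has at most $(8(n+1)M^2+1)^n+1\le k$ points.

Let $D$ be the largest gap of a vertex at the start of a stage. In both parts we show that the stage reduces this quantity to at most $2D/M$. After $S$ stages it is at most $Vk^{-S/(4n)}\le\varepsilon$.

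**Part 1.** The point $w$ has gap $D$. Every point inserted in step 2 is chosen over $w$, so all vertices keep a gap of at most $D$. If $D=0$, the choice in step 3 is optimal because the grid contains the vertices, and the new vertices are optimal as well.

Let $D>0$. We claim that $|x^*|_\Delta\le4M$ when step 2 ends. Otherwise, apply Lemma 4 with $x=x^*$, $N=M$, and $t=2M/|x^*|_\Delta\in(0,1/2)$. We obtain a grid point $p$ with $2M-1\le|p|_\Delta\le2M+1$. By convexity its gap is at most $(1-t)D<D$. This point is on the menu, so $w$ could not have been chosen. The claim follows.

Now apply Lemma 4 with $t=1-1/M$. It gives a point of $G(\Delta;4M,M)$ with gap at most $D/M$. The choice in step 3 is at least as good. By convexity, the new vertices have gap at most $2D/M$.

Each exchange multiplies the volume of $\Delta$ by at least $M$, and each shrink step multiplies it by $M^{-n}$. The volume never exceeds its initial value, which is maximal. So there are at most $nS$ exchanges in the whole run. Each stage makes $n+2$ further queries, for a total of at most $(2n+2)S$.

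**Part 2.** We maintain $|x^*|_\Delta\le3$. This holds initially, because maximality of the volume gives $|x|_\Delta\le1$ on $C$. In each stage, ask for the ranking of $G=G(\Delta;3,M^2)$.

Let $p$ be a best point of the subset $G(\Delta;3,M)$. By Lemma 4, its gap is at most $D/M$. The simplex $\Delta'=(1-\frac1M)p+\frac1M\Delta$ has its vertices in $G$, and their gaps are at most $2D/M$. The ranking determines the set
$$Z=\{x\in G:\ f(x)\le\max\nolimits_{\Delta'}f\}.$$
The next simplex $\Delta''$ is one of maximum volume among those with vertices in $Z$. Its vertices have gap at most $2D/M$. By maximality, $|x|_{\Delta''}\le1$ on $Z$, and hence on the convex hull of $Z$, which contains $\Delta'$.

The set $\frac12x^*+\frac12\Delta'$ has the form $tx+(1-t)\Delta$ with $x\in C$ and $1-t=1/(2M)\ge1/M^2$. All of its points satisfy $|\cdot|_\Delta\le3$. By Lemma 4, it contains a point $p'=(x^*+u)/2$ of $G$, where $u\in\Delta'$. Convexity gives $p'\in Z$. Thus $|x^*|_{\Delta''}=|2p'-u|_{\Delta''}\le3$, and the invariant is preserved. ∎

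### Proof of Theorem 3

The matrix $H$ exists by (F4), and $\|H\|\le R$ because $\bar x+HB(0,1)\subseteq C$. The menus lie in $K$ because $4nt\le1$. The number of queries follows from Lemma 5.

We first bound the volume. Work in the coordinates $u$, in which $K$ has centroid $0$ and contains $p$. The map $u\mapsto\frac1{2n}p+(1-\frac1{2n})u$ sends $K\cap\{\langle p,u\rangle\ge0\}$ into $K\cap\{\langle p,u\rangle\ge\frac1{2n}\}$. It multiplies volumes by $(1-\frac1{2n})^n\ge\frac12$. By (F3), each cut removes at least a $1/(2e)$ fraction of the volume. Since $(1-\frac1{2e})^4<\frac12$, the final set has volume less than $(\varepsilon/V)^n$ times that of $C$.

Suppose that no centroid is $\varepsilon$-optimal. We show by induction that $K$ retains every $\varepsilon$-optimal point. Let $g=H^\top\nabla f(\bar x)$. Since $x^*\in K$, convexity gives $\varepsilon<f(\bar x)-f(x^*)\le n\|g\|$. For $\|u\|\le4n$, convexity and smoothness give
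$$0\le\frac{f(\bar x+tHu)-f(\bar x)}t-\langle g,u\rangle\le8n^2\beta R^2t\le\zeta\|g\|.$$
So the answers satisfy the hypothesis of Lemma 5. A removed point $\bar x+Hu$ has $\|u\|\le n$ and $\langle p,u\rangle>1/(2n)$, which implies $\langle g,u\rangle>0$. Its value exceeds $f(\bar x)$, so it is not $\varepsilon$-optimal. This completes the induction.

The $\varepsilon$-optimal points include $x^*+(\varepsilon/V)(C-x^*)$, whose volume is $(\varepsilon/V)^n$ times that of $C$. This contradicts the volume bound. Hence some centroid is $\varepsilon$-optimal, and so is the output. ∎

### Proof of Corollary 1

The lower bounds are Theorem 1 with $q=k$. For the upper bounds, take $C=B(0,1)$ and $V=2$. If $k\ge(100n)^{2n}$, use Theorem 2. The ceiling in $S$ costs only a constant factor because $\log k\le\frac n2\log(1/\varepsilon)$. Otherwise $\log k=O(n\log n)$, and Theorem 3 gives the bound.

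For the last claim, offer a maximal $\sqrt{2\varepsilon}$-separated subset of $B(0,1/2)$. By comparing volumes, it has at most $(1+1/\sqrt{2\varepsilon})^n\le\varepsilon^{-n/2}$ points when $\varepsilon\le1/12$. One of its points is within $\sqrt{2\varepsilon}$ of $x^*$. Since $\nabla f(x^*)=0$ and $f$ is 1-smooth, that point is $\varepsilon$-optimal, and so is the chosen point. ∎
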